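# A Speed Limit for Feature Dropout: Blind and Encoder-Aware Augmentations in Linear Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can label-destroying augmentations speed up contrastive learning? Tamkin et al. (2022) proved in a linear Gaussian model that noising one feature can improve the next gradient step for the others. We determine the best possible effect over a whole run of gradient flow in their model, with $K$ features of dimension $d$ and batch size $m$. Without weight decay, no schedule of feature dropout, however adaptive, makes the mean downstream error decay at an exponential rate above $O(\sqrt{\log m/K})$. If the view correlations are at least $\sqrt{2\log m/K}$ and bounded away from $1$, the optimal rate is $(1+o(1))\sqrt{8\log m/K}$ as $m\to\infty$. We then allow arbitrary augmentations of one view that preserve its Gaussian law. Suppose that $d\ge\sqrt K$, that $m\le\exp(K^{1/4})$, and that training starts from random unit-scale weights without weight decay. Then a schedule that reads $o(1)$ bits per weight about the encoder leaves the mean error at $1/2-o(1)$ at any time $o(\sqrt{K/\log m})$, with high probability, even if it knows the true features. In contrast, resampling only the directions that the encoder currently reads learns every feature at a rate independent of $K$.

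## 1 Introduction

A general-purpose representation must contain features for many downstream tasks. Contrastive learning can fall short of this goal, because a few features may suffice to match the views, after which the others receive little gradient. Tamkin et al. (2022) proposed that augmentations counter this through *feature dropout*. They showed experimentally that viewmaker networks, which are trained against the encoder, destroy label information and often outperform expert augmentations. In a linear model, under conditions on the weights, they proved that noising one feature improves the expected alignment of another after one small gradient step.

That theorem gives the sign of the effect and leaves its size open. The noise it studies also differs from a viewmaker, which adapts to the encoder. We ask how fast any augmentation schedule can teach the encoder all $K$ features, and whether adapting to the encoder matters.

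First, we show that feature dropout has a **speed limit**. Beyond what weight decay provides, it adds at most $O(\sqrt{\log m/K})$ to the exponent at which the mean error decays. This holds even if the noise levels are random, correlated across features, and chosen with full knowledge of the weights. Without weight decay, a fixed noise level attains the limit, provided that no view correlation is below $\sqrt{2\log m/K}$.

Second, we show that a limit of the same order holds for **blind augmentations**. These are arbitrary channels that preserve the Gaussian law of the views and do not see the weights. This result needs a random initialization, large enough $d$, and a batch size and training time of at most $\exp(K^{1/4})$. It survives if the schedule may read $o(Kd)$ bits about the $Kd$ weights.

Finally, we construct an augmentation that breaks the limit. **Readout noise** perturbs each feature only along the encoder's current weight vector. At any given weights it produces exactly the same distribution of logits as ordinary noise. Yet its learning rate for each feature does not deteriorate with $K$.

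In this model, then, the difficulty of the contrastive task does not determine how fast features are learned. It also matters whether the noise spares the part of each feature that the encoder has yet to learn.

## 2 A Linear Contrastive Setting

### 2.1 Data Model and Setting

We use the model of Tamkin et al. (2022). Let $K\ge2$, $d\ge3$ and $m\ge2$. Fix unit vectors $\mu_k\in\mathbb R^d$ and correlations $\alpha_k\in(0,1]$ for $k\in[K]$, and put $\bar\alpha=\max_k\alpha_k$. The two views $u,v\in\mathbb R^{K\times d}$ are jointly Gaussian and independent across rows, with
$$u_k,v_k\sim\mathcal N(0,I_d),\qquad \mathbb E[u_kv_k^T]=\alpha_k\mu_k\mu_k^T .$$
The encoder $\Theta$ has rows $\theta_k$ and computes $f_\Theta(w)_k=\theta_k^Tw_k$.

Task $k$ is to predict $\operatorname{sign}(\mu_k^Tu_k)$. Let $\varphi_k\in[0,\pi/2]$ be the angle between $\theta_k$ and $\pm\mu_k$. The best linear probe for task $k$ has error $\varphi_k/\pi$ (Tamkin et al., 2022, Lemma E.1). We measure overall progress by
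$$\Lambda=\frac1K\sum_k\log\frac1{\sin\varphi_k}.$$
By the AM–GM inequality and the concavity of the sine,
$$\text{mean downstream error}\ \ge\ \tfrac1\pi\arcsin\big(e^{-\Lambda}\big). \tag{1}$$
In particular, $\Lambda=o(1)$ means that the probes are at chance on average.

**Training.** An *augmentation* replaces $(u,v)$ by a new pair in which each view is again standard Gaussian. Write $(u,v^1)$ for the augmented pair. The other views $v^2,\dots,v^m$ in the batch are independent standard Gaussians. Set
$$z_j=\langle f_\Theta(u),f_\Theta(v^j)\rangle,\qquad p=\operatorname{softmax}(z),\qquad \ell=-\log p_1 .$$
We study the small-step limit of gradient descent with weight decay $\lambda\ge0$:
$$\dot\Theta=-\mathbb E[\nabla_\Theta\ell]-\lambda\Theta. \tag{2}$$
Time is the sum of the step sizes. The augmentation may vary measurably with time, and the augmented views are held fixed when the gradient is taken. The initial rows are nonzero.

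For an initialization of scale $R$, we write
$$A=\sqrt{2\log m},\qquad h(t)=\frac12\log\Big(1+\frac{4t\log m}{KR^2}\Big).$$
The term $h(t)$ will account for progress made by growing the weights. It is only logarithmic in $t$.

### 2.2 Three Kinds of Augmentation

Below, the $\xi_k$ are fresh standard Gaussian vectors, and $\hat\theta_k=\theta_k/\|\theta_k\|$.

**Feature dropout** replaces $v_k$ by $\beta_kv_k+\sqrt{1-\beta_k^2}\,\xi_k$. The vector $\beta\in[0,1]^K$ may be random, independently of the pair, and its law may depend on the time and on the whole history of the weights. A deterministic $\beta$ gives the noise analyzed by Tamkin et al. A random $\beta\in\{0,1\}^K$ gives the all-or-nothing behavior seen in their experiments.

**A blind schedule** specifies, for each time, two Markov kernels that are applied independently to $u$ and $v$ and have standard Gaussian outputs. The kernels may be nonlinear, may mix features, and may depend on all $\mu_k$ and $\alpha_k$. They may not depend on $\Theta$.

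**Readout noise** with levels $\beta\in[0,1]^K$ replaces $v_k$ by
$$(I-\hat\theta_k\hat\theta_k^T)v_k+\hat\theta_k\hat\theta_k^T\Big(\beta_kv_k+\sqrt{1-\beta_k^2}\,\xi_k\Big).$$
It uses no knowledge of $\mu_k$.

## 3 Feature Dropout Has a Speed Limit

**Theorem 3.1 (Speed limit).** *Suppose that every row of $\Theta(0)$ has norm $R$ and every $\varphi_k(0)$ is positive. Let*
$$\gamma=\frac2{\sqrt K}\left(A+\min\Big\{A,\ \frac1{\sqrt{2\pi(1-\bar\alpha^2)}}\Big\}\right)\le\frac{4A}{\sqrt K}.$$
*Then every feature dropout schedule satisfies, for all $t\ge0$,*
$$\Lambda(t)\le\Lambda(0)+(\lambda+\gamma)t+h(t).$$

**Theorem 3.2 (Fixed noise attains the limit).** *Suppose that $\alpha_k\ge A/\sqrt K$ and $\varphi_k(0)<\pi/2$ for all $k$. For each $\delta\in(0,1)$ there is an $m_0(\delta)$ such that, if $m\ge m_0(\delta)$, feature dropout with the fixed levels $\beta_k=(1-\delta)A/(\alpha_k\sqrt K)$ gives*
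$$\tan\varphi_k(t)\le\tan\varphi_k(0)\,\exp\Big(-(1-\delta)^2\frac{2A}{\sqrt K}\,t\Big)\quad\text{for all }k,t .$$
*For every $m\ge2$, the levels $\beta_k=1/(\alpha_k\sqrt K)$ give the same bound with rate $1/(15\sqrt K)$.*

Take $\lambda=0$ and $\alpha_k\ge A/\sqrt K$. By (1), the two theorems show that the best exponent for the mean error is $\Theta(\sqrt{\log m/K})$. If $\bar\alpha$ is also bounded away from $1$, the best exponent is $(1+o(1))\sqrt{8\log m/K}$ as $m\to\infty$. To leading order, nothing is then gained by randomizing the noise or adapting its level.

## 4 Blind Augmentations Obey the Same Limit

One might hope to do better with a richer family of transformations. The next theorem rules this out unless the transformations depend heavily on the encoder.

**Theorem 4.1 (Speed limit for blind schedules).** *Assume one of the following:*

1. *only $v$ is augmented, and $d\ge\sqrt K$;*
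2. *both views may be augmented, $\bar\alpha<1$, and $d\ge K$.*

*Let the rows of $\Theta(0)$ be independent and uniform in the ball of radius $R\le1$, and let $m,T\le\exp(K^{1/4})$. Fix any family of at most $2^B$ blind schedules. With probability at least $1-e^{-K}$, every schedule in the family satisfies*
$$\Lambda(T)\le\frac d{d-2}\left[\Big(\lambda+C\sqrt{\frac{\log m}K}\Big)T+h(T)\right]+\frac{B/K+\log(9d)}{d-2}.$$
*The constant $C$ is universal in case 1 and depends only on $\bar\alpha$ in case 2.*

The case $B=0$ covers a single schedule designed in advance. The general case covers any rule that *reads at most $B$ bits* about the weights during training and chooses its kernels from the answers, since such a rule can realize at most $2^B$ schedules. The noise in Theorem 3.2 is blind, so the order $\sqrt{\log m/K}$ cannot be reduced.

## 5 Erasing What the Encoder Reads Breaks the Limit

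**Theorem 5.1 (Readout noise).** *Suppose that $\varphi_k(0)<\pi/2$ for all $k$.*

*(a) For all $K,d,m$ and $\lambda$, readout noise with $\beta=0$ gives exactly*
$$\tan\varphi_k(t)=\tan\varphi_k(0)\,\exp\big(-\alpha_k(1-1/m)\,t\big).$$

*(b) Suppose that $\alpha_k\ge A/\sqrt K$ for all $k$ and $m\ge m_0(\delta)$. Readout noise with $\beta_k=(1-\delta)A/(\alpha_k\sqrt K)$ gives $\tan\varphi_k(t)\le\tan\varphi_k(0)e^{-(1-\delta)\alpha_kt}$. If $\lambda=0$, then also $\liminf_{t\to\infty}\|\theta_k(t)\|^2\ge(1-\delta)^2A/\sqrt K$.*

*(c) Fix $\Theta$ and $\beta\in(0,1]^K$. Readout noise and feature dropout with these levels give the same law of the logits, the same expected loss, and the same derivative of each $\|\theta_k\|$. Under readout noise, $\dot\varphi_k$ is multiplied by $(1+\beta_k)/(2\beta_k)$.*

Part (b) shows that the speedup does not require the weights to shrink to zero. Part (c) shows that it does not come from a harder contrastive task or a rescaled gradient. Readout noise also changes the input less: its mean squared distortion is $2\sum_k(1-\beta_k)$, which is $d$ times smaller than that of feature dropout.

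**Corollary 5.2 (Separation).** *Let $K\to\infty$ with $d\ge\sqrt K$, $m\le\exp(K^{1/4})$, $\lambda=0$, and all $\alpha_k\ge\alpha>0$. Initialize the rows independently and uniformly in the unit ball, and augment only $v$.*

- *Any rule that reads $o(Kd)$ bits about the weights has mean error $1/2-o(1)$ at any given time $T=o(\sqrt{K/\log m})$, with probability at least $1-e^{-K}$.*
- *Readout noise with $\beta=0$ has error at most $\varepsilon\in(0,1)$ on every task by time $\frac2\alpha\log(K^2\sqrt d/\varepsilon)$, with probability at least $1-1/K$.*

For constant $\alpha$ and $\varepsilon$, and for $d$ and $m$ polynomial in $K$, the two times are $\Omega(\sqrt{K/\log K})$ and $O(\log K)$. All proofs are in Appendix A.

## 6 Related Work

**Feature suppression.** The closest work is Tamkin et al. (2022). We take from it the model, the use of Stein's lemma, and the observation that the useful gradient scales with $1-p_1$. Chen et al. (2021) document competition between features. Robinson et al. (2021) show that optimal encoders can suppress features, and Xue et al. (2023) relate suppression to minimum-norm solutions of the spectral loss. Wen and Li (2021) and Jing et al. (2022) analyze training under particular augmentations. We know of no earlier bound on training time that holds over all augmentation schedules in classes like ours. Theorem 3.2 leaves about $\log m$ nats shared between the views, which is the familiar ceiling of the InfoNCE bound (van den Oord et al., 2018).

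**Encoder-aware augmentations.** Viewmaker networks (Tamkin et al., 2021) and adversarial contrastive learning (Ho and Vasconcelos, 2020) adapt the views to the encoder. The idea of removing what the encoder already uses appears in the implicit feature modification of Robinson et al. (2021), which perturbs embeddings. Readout noise applies that idea to the input. Its dynamics in Theorem 5.1(a) are those of Oja's (1982) rule. Our contribution here is the exact rate and its separation from every blind schedule.

**Limits on control.** Touchette and Lloyd (2000) showed that feedback can improve on open-loop entropy reduction by at most the information it gathers. Theorem 4.1 uses a counting form of this principle. The main work is to bound the open-loop contraction for the contrastive loss.

## 7 Discussion and Conclusion

In the model of Tamkin et al. without weight decay, the best exponent available to feature dropout falls like $1/\sqrt K$. Under the conditions of Theorem 4.1, more elaborate blind augmentations do no better. Noise aimed at the encoder's current readout removes the dependence on $K$.

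These results have limitations. They concern gradient flow for a block-diagonal linear encoder and augmentations that preserve Gaussian marginals. They do not cover large steps or adaptive optimizers. They also leave room for remedies other than augmentation: weight decay enters the bounds through $\lambda$, and a very small initialization enters through $h$. We have not shown that the bit count in Theorem 4.1 is attainable, or that trained viewmakers behave like readout noise. The latter could be tested by measuring how their perturbations align with the encoder's input Jacobian.

## Appendix A: Full Proofs

### A.1 Notation

Write
$$s_k=\|\theta_k\|^2,\qquad S=\sum_ks_k,\qquad c_k=\mu_k^T\hat\theta_k,\qquad \theta_k^\perp=\theta_k-\mu_k\mu_k^T\theta_k .$$
Let $x_k=\hat\theta_k^Tu_k$ and $y_k^j=\hat\theta_k^Tv_k^j$. Each of $x,y^1,\dots,y^m$ is standard Gaussian in $\mathbb R^K$, and
$$z_j=\sum_ks_kx_ky_k^j,\qquad \nabla_{\theta_k}z_j=\sqrt{s_k}\,(y_k^ju_k+x_kv_k^j).$$
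Define
$$\sigma^2=\sum_ks_k^2x_k^2,\qquad W=\sum_{j=1}^mp_j(1-p_j),\qquad N=\sum_{j=2}^mp_j(1-p_j).$$
The variables $\zeta_j=z_j/\sigma$ for $j\ge2$ are independent standard Gaussians, independent of $(u,v^1)$. By Cauchy–Schwarz,
$$\sum_ks_kx_k^2\le\sigma\|x\|,\qquad \mathbb E\|x\|\le\sqrt K. \tag{3}$$
We write $\bar\Phi$ for the standard Gaussian tail and $\delta_{1j}$ for the Kronecker delta. The constant $C$ may change from line to line.

### A.2 Preliminaries

Every derivative of $\ell$ is bounded by a polynomial in the weights and the views. We may therefore differentiate under expectations, with bounds that are uniform over augmentations. Also $\|\mathbb E\nabla_{\theta_k}\ell\|\le C_{m,d}\|\theta_k\|$, so no row vanishes or blows up in finite time.

We use the following standard facts.

- **Stein's lemma.** For centered jointly Gaussian $(X,Y)$ and smooth $F$ whose derivatives grow polynomially, $\mathbb E[XF(Y)]=\sum_i\operatorname{Cov}(X,Y_i)\,\mathbb E[\partial_iF(Y)]$.
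- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **Chi-square tails** (a consequence of Laurent and Massart, 2000, Lemma 1). For $a_i\ge0$ and independent standard Gaussians $g_i$,
$$\Pr\Big[\sum_ia_ig_i^2>2\sum_ia_i+3t\max_ia_i\Big]\le e^{-t}. \tag{4}$$
- **Donsker–Varadhan inequality.** $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

### A.3 Approach and Lemmas

**Intuition.** To align $\theta_k$, training must either grow the weights or shrink $\theta_k^\perp$. The total squared norm grows at most linearly. Under feature dropout, $\theta_k^\perp$ shrinks only through examples on which the softmax is undecided. Large weights make those examples rare, and small weights make their gradients weak. For a blind schedule we cannot follow $\theta_k^\perp$ directly, so we apply the same tradeoff to the volume of a set of initializations. Aligned encoders occupy very little volume, and the flow can only contract volume slowly.

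The lemmas below are proved in Section A.4. The first two hold for every augmentation.

**Lemma A.1 (Norm growth).** *$S(t)\le S(0)+4t\log m$.*

**Lemma A.2 (Undecided examples).** *$\mathbb E[N\mid u,v^1]\le A/\sigma$ and $W\le2N$.*

The next two lemmas treat feature dropout and readout noise together. For fixed $\beta,\beta'\in[0,1]^K$, replace $v_k$ by $M_kv_k+(I-M_k^2)^{1/2}\xi_k$, where
$$M_k=\beta_k\hat\theta_k\hat\theta_k^T+\beta_k'(I-\hat\theta_k\hat\theta_k^T).$$
Feature dropout is the case $\beta'=\beta$, and readout noise is the case $\beta'_k=1$. The pairs $(x_k,y^1_k)$ are independent across $k$ and Gaussian, with correlation $r_k=\alpha_k\beta_kc_k^2$. Define
$$G_k=\mathbb E\big[x_k^2(1-p_1)(1+r_ks_kp_1)\big],\qquad H_k=\mathbb E[x_k^2W]\le1 .$$
Neither quantity depends on $\beta'$.

**Lemma A.3 (Equations of motion).** *Under this augmentation,*
$$\dot c_k=(\beta_k+\beta_k')\alpha_kG_k\,c_k(1-c_k^2),\qquad \dot s_k=4s_k(r_kG_k-s_kH_k)-2\lambda s_k .$$
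*Consequently, wherever the logarithms are finite,*
$$\frac d{dt}\log\tan\varphi_k=-(\beta_k+\beta'_k)\alpha_kG_k, \tag{5}$$
$$\frac d{dt}\log\|\theta_k^\perp\|=-\lambda-2s_kH_k-(\beta_k'-\beta_k)\alpha_kc_k^2G_k. \tag{6}$$

The last term of (6) vanishes for feature dropout. It is the term that lets readout noise escape the limit.

**Lemma A.4 (Weak correlations keep the task hard).** *Let $\rho\le1$ and suppose that $r_k\le\rho$ for all $k$. Whatever the weights:*

- *if $\rho=(1-\delta)A/\sqrt K$ and $m\ge m_0(\delta)$, then every $G_k\ge1-\delta$;*
- *if $\rho=1/\sqrt K$, then every $G_k\ge1/30$.*

The last two lemmas control volume contraction. Let $q=K^{1/4}$, and let $\Delta$ be the Laplacian in $\Theta$.

**Lemma A.5 (Trace of the Hessian).** *Suppose that $d\ge\sqrt K$, $m\le e^q$ and $S\le e^{5q}$. For every joint law of $(u,v^1)$ with standard Gaussian marginals,*
$$\mathbb E\Delta\ell\le C\,dA\sqrt K+2\,\mathbb E|\langle u,v^1\rangle|,$$
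*where $C$ is universal.*

**Lemma A.6 (Overlap of the views).** *In both cases of Theorem 4.1, $\mathbb E|\langle u,v^1\rangle|\le Cd\sqrt K$. The constant is universal in case 1 and depends only on $\bar\alpha$ in case 2.*

**Proof of Theorem 3.1.** First fix $\beta$. We claim that
$$\mathbb E[W\mid x]\le\frac{A+A'}{\sigma},\qquad A'=\min\big\{A,\ (2\pi(1-\bar\alpha^2))^{-1/2}\big\}.$$
Write $W=N+p_1(1-p_1)$. By Lemma A.2, each of the two terms has conditional mean at most $A/\sigma$. For the other bound on the second term, condition on $x$ and the negatives. Then $z_1$ is Gaussian with variance $\sum_ks_k^2x_k^2(1-r_k^2)\ge(1-\bar\alpha^2)\sigma^2$. Its density is therefore at most $(2\pi(1-\bar\alpha^2))^{-1/2}/\sigma$. Since $\int p_1(1-p_1)\,dz_1=1$, the claim follows.

Combining the claim with (3) gives
$$2\sum_ks_kH_k=2\,\mathbb E\Big[W\sum_ks_kx_k^2\Big]\le2(A+A')\sqrt K=K\gamma .$$
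The velocity for a random $\beta$ is the average of the velocities for fixed $\beta$. So (6) with $\beta'=\beta$ gives, under any schedule,
$$\frac d{dt}\,\frac1K\sum_k\log\|\theta_k^\perp\|\ge-\lambda-\gamma .$$
By concavity and Lemma A.1,
$$\frac1K\sum_k\log\|\theta_k(t)\|\le\frac12\log\frac{S(t)}K\le\log R+h(t).$$
Since $\sin\varphi_k=\|\theta_k^\perp\|/\|\theta_k\|$, these two bounds prove the theorem. ∎

**Proof of Theorem 3.2.** For both choices of levels, $\alpha_k\beta_k$ equals the corresponding $\rho$ in Lemma A.4. Hence $r_k\le\rho\le1$ at all times. By (5), $\frac d{dt}\log\tan\varphi_k=-2\rho G_k$, and Lemma A.4 gives both rates. ∎

**Proof of Theorem 4.1.** Fix one blind schedule. Let $D$ be the product of the $K$ initial balls, and let $\Psi$ map $\Theta(0)$ to $\Theta(T)$. The schedule does not depend on the weights, so (2) is a single time-dependent vector field, smooth in $\Theta$. Its divergence is $-\mathbb E\Delta\ell-\lambda Kd$, and $\Psi$ is injective.

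By Lemma A.1, trajectories from $D$ satisfy $S\le K+4T\log m\le e^{4q}+4qe^q\le e^{5q}$. Lemmas A.5 and A.6 then show that the divergence along them is at least $-Kd\kappa$, where $\kappa=\lambda+C\sqrt{\log m/K}$. By Liouville's formula, every measurable $E\subseteq D$ satisfies
$$\operatorname{vol}\Psi(E)\ge e^{-Kd\kappa T}\operatorname{vol}E. \tag{7}$$

Take $E=\{\Theta(0)\in D:\Lambda(T)\ge L\}$. By Lemma A.1, $\Psi(E)$ lies in the ball $\mathcal B=\{S\le K\varrho^2\}$, where $\varrho=Re^{h(T)}$. We bound the volume of $\mathcal B$, and then the fraction of it on which $\Lambda\ge L$.

First,
$$\operatorname{vol}\mathcal B\le\int e^{\frac d2(K-\|\Theta\|_F^2/\varrho^2)}\,d\Theta=(2\pi e\varrho^2/d)^{Kd/2}.$$
By Stirling's formula, the unit ball of $\mathbb R^d$ has volume at least $(2\pi e/d)^{d/2}/(2\sqrt d)$. Hence
$$\operatorname{vol}\mathcal B/\operatorname{vol}D\le\big(2\sqrt d\,e^{dh(T)}\big)^K. \tag{8}$$

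Second, for a uniform point of $\mathcal B$, the directions $\hat\theta_k$ are independent and uniform. Each $\varphi_k$ has density $\sin^{d-2}\varphi/Z$ on $[0,\pi/2]$, where the Wallis integral $Z$ is at least $\sqrt{\pi/(2d)}$. Thus
$$\mathbb E(\sin\varphi_k)^{-(d-2)}=\frac{\pi}{2Z}\le\sqrt{\pi d/2}.$$
By Markov's inequality, the fraction of $\mathcal B$ on which $\Lambda\ge L$ is at most $\big(\sqrt{\pi d/2}\,e^{-(d-2)L}\big)^K$.

Combining this with (7) and (8) gives
$$\Pr[E]\le\exp\Big(K\big[\log(3d)+d\,(\kappa T+h(T))-(d-2)L\big]\Big).$$
When $L$ is the bound in the theorem, this is at most $e^{-B-K}$. A union bound over the family finishes the proof. ∎

**Proof of Theorem 5.1.** (a) When $\beta=0$, the vectors $y^1,\dots,y^m$ are i.i.d. and independent of $x$. So $\mathbb E[p_1\mid x]=1/m$ and $G_k=1-1/m$. Apply (5) with $\beta_k'=1$.

(b) Let $\rho=(1-\delta)A/\sqrt K$. Lemma A.4 gives $G_k\ge1-\delta$, and (5) gives the rate. In particular, $r_k\to\rho$. For $\lambda=0$, Lemma A.3 gives $\dot s_k\ge4s_k((1-\delta)r_k-s_k)$. Comparison with the logistic equation yields $\liminf s_k\ge(1-\delta)\rho$.

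(c) The law of $(x,y^1,\dots,y^m)$ does not depend on $\beta'$. Compare $\beta'_k=1$ with $\beta'_k=\beta_k$ in Lemma A.3. ∎

**Proof of Corollary 5.2.** Under the stated conditions, every term in the bound of Theorem 4.1 is $o(1)$. The first claim follows from (1).

For the second claim, a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. So with probability at least $1-1/K$, every $|c_k(0)|$ is at least $1/(K^2\sqrt d)$. On this event $\tan\varphi_k(0)\le K^2\sqrt d$. Apply Theorem 5.1(a), using $1-1/m\ge1/2$. ∎

### A.4 Proofs of Lemmas

**Proof of Lemma A.1.** Each $z_j$ is homogeneous of degree two in $\Theta$. Therefore
$$\dot S=4\,\mathbb E\Big[z_1-\sum_jp_jz_j\Big]-2\lambda S .$$
The bracket equals $\log p_1-\sum_jp_j\log p_j$, which is at most $\log m$. ∎

**Proof of Lemma A.2.** Condition on $(u,v^1)$. For $j\ge2$, Stein's lemma gives $\mathbb E[\zeta_jp_j]=\sigma\,\mathbb E[p_j(1-p_j)]$. Summing over $j$,
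$$\sigma\,\mathbb EN=\mathbb E\sum_{j\ge2}p_j\zeta_j\le\mathbb E\max\{0,\zeta_2,\dots,\zeta_m\}\le\sqrt{2\log m}.$$
For the second claim, $p_1(1-p_1)=\sum_{j\ge2}p_1p_j\le N$, because $p_1\le1-p_j$ for $j\ge2$. ∎

**Proof of Lemma A.3.** Fix $k$ and drop it from the notation. Regard $\ell$ as a function of the scalar readouts, so that
$$\partial_x\ell=s\sum_j(p_j-\delta_{1j})y^j,\qquad \partial_{y^j}\ell=s(p_j-\delta_{1j})x .$$
Apply Stein's lemma to $\mathbb E[xF]$ with $F=(1-p_1)x=-\partial_{y^1}\ell/s$. This gives
$$\mathbb E[x^2(1-p_1)]=-\tfrac1s\,\mathbb E[\partial_x\partial_{y^1}\ell]-rs\,\mathbb E[x^2p_1(1-p_1)].$$
Equivalently,
$$\mathbb E[\partial_x\partial_{y^1}\ell]=-sG. \tag{9}$$

*The direction.* Let $\nu=\mu-c\hat\theta$, which is orthogonal to $\theta$. Then
$$\dot c=\frac{\nu^T\dot\theta}{\sqrt s}=-\frac1s\,\mathbb E\Big[(\nu^Tu)\,\partial_x\ell+\sum_j(\nu^Tv^j)\,\partial_{y^j}\ell\Big].$$
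For $j\ge2$, the variable $\nu^Tv^j$ is independent of all readouts, so those terms vanish. We have $\mathbb E[u(v^1)^T]=\alpha\mu\mu^TM$. Thus the only readout correlated with $\nu^Tu$ is $y^1$, and the only readout correlated with $\nu^Tv^1$ is $x$. The covariances are
$$\operatorname{Cov}(\nu^Tu,y^1)=\alpha\beta c(1-c^2),\qquad \operatorname{Cov}(\nu^Tv^1,x)=\alpha\beta'c(1-c^2).$$
Stein's lemma and (9) now give the formula for $\dot c$.

*The norm.* We have $\theta^T\nabla_\theta\ell=2\sum_jy^j\partial_{y^j}\ell$ and $\sum_j\partial_{y^j}^2\ell=s^2x^2W$. Stein's lemma and (9) give $\mathbb E[\theta^T\nabla_\theta\ell]=2(s^2H-rsG)$. This proves the formula for $\dot s$.

Equations (5) and (6) follow from $\tan^2\varphi=(1-c^2)/c^2$, $\|\theta^\perp\|^2=s(1-c^2)$ and $r=\alpha\beta c^2$. ∎

**Proof of Lemma A.4.** Since $r_k\ge0$, we have $G_k\ge\mathbb E[x_k^2(1-p_1)]$. Given $x$, the variable $z_1/\sigma$ is Gaussian with variance at most $1$. By (3), its mean $\sum_lr_ls_lx_l^2/\sigma$ lies in $[0,\rho\|x\|]$. In particular, $z_1/\sigma\le\rho\|x\|+|g|$ for a standard Gaussian $g$ independent of $x$.

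For the first claim, let $\tau=(1-\delta/2)A$, and let $J$ count the indices $j\ge2$ with $\zeta_j>\tau$. The variable $J$ is binomial and independent of $x$, and $\mathbb E[1/(1+J)]\le1/(m\bar\Phi(\tau))$. If $z_1/\sigma\le\tau$, then $p_1\le1/(1+J)$. By Cauchy–Schwarz,
$$\mathbb E[x_k^2p_1]\le\frac1{m\bar\Phi(\tau)}+\sqrt{3\Pr\big[\rho\|x\|+|g|>\tau\big]} .$$
As $m\to\infty$, we have $m\bar\Phi(\tau)=m^{1-(1-\delta/2)^2-o(1)}\to\infty$. The function $\rho\|x\|+|g|$ is $\sqrt2$-Lipschitz with mean at most $(1-\delta)A+1$. So the probability is at most $e^{-(\delta A/2-1)^2/4}$ once $\delta A>2$. Both terms tend to zero, uniformly in $K$ and $\Theta$.

For the second claim, $1-p_1\ge1/2$ whenever $z_2\ge z_1$. Given $x$, the difference $(z_1-z_2)/\sigma$ is Gaussian with variance at least $1$ and mean in $[0,\rho\|x\|]$. Hence $\Pr[z_2\ge z_1\mid x]\ge\bar\Phi(\rho\|x\|)$. The function $\bar\Phi$ is convex and decreasing on $[0,\infty)$, and $\mathbb E[x_k^2\|x\|]\le\sqrt{K+2}$. Jensen's inequality with weight $x_k^2$ gives
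$$G_k\ge\tfrac12\bar\Phi\big(\sqrt{(K+2)/K}\big)\ge\tfrac12\bar\Phi(\sqrt2)>\tfrac1{30}.\qquad∎$$

**Proof of Lemma A.5.** Since $\Delta z_j=2\langle u,v^j\rangle$,
$$\Delta\ell=2\sum_j(p_j-\delta_{1j})\langle u,v^j\rangle+\sum_{i<j}p_ip_j\|\nabla z_i-\nabla z_j\|^2. \tag{10}$$

*The first sum.* The term $j=1$ contributes at most $2\,\mathbb E|\langle u,v^1\rangle|$ in expectation. For the other terms, apply Stein's lemma to $v^j$, then Lemma A.2 and (3):
$$\sum_{j\ge2}\mathbb E[p_j\langle u,v^j\rangle]=\mathbb E\Big[N\sum_ks_kx_k^2\Big]\le A\sqrt K .$$

*The second sum.* It is at most
$$2\sum_jp_j(1-p_j)\|\nabla z_j\|^2\le4\sum_jp_j(1-p_j)Q_j,$$
where
$$Q_j=\sum_ks_k\big((y_k^j)^2\|u_k\|^2+x_k^2\|v_k^j\|^2\big).$$
Order the features so that $s_1\ge\dots\ge s_K$. Let $\mathcal E$ be the event that both of the following hold:

- all $\|u_k\|^2$ and $\|v_k^j\|^2$ are at most $2d+60q$;
- $\sum_ks_kx_k^2$ and all $\sum_ks_k(y_k^j)^2$ are at most $2S+60qs_1$.

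By (4) and a union bound, which use only the marginal laws,
$$\Pr[\mathcal E^c]\le(m+1)(K+1)e^{-20q}\le4e^{-15q}.$$
Minkowski's and Hölder's inequalities give $(\mathbb EQ_j^2)^{1/2}\le CdS$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is at most $CmdSe^{-15q/2}\le Cd$.

On $\mathcal E$ we have $Q_j\le Cd(S+qs_1)$ for every $j$, because $q\le d$. It remains to prove that
$$(S+qs_1)\,\mathbb EW\le CA\sqrt K. \tag{11}$$
Lemma A.2 gives $\mathbb EW\le\mathbb E\min\{1,2A/\sigma\}$. We treat the largest weight separately from the rest.

Since $\sigma\ge s_1|x_1|$ and $2A\ge1$,
$$s_1\mathbb EW\le2A\,\mathbb E\min\{s_1,1/|x_1|\}\le2A\int_0^{s_1}\min\{1,1/t\}\,dt\le12Aq .$$
The last step uses $s_1\le e^{5q}$.

For the rest, let $V=\sum_{i\le K/2}s_{2i}^2$. We have $\sigma^2\ge\sum_{i\le K/2}s_{2i}^2(x_{2i-1}^2+x_{2i}^2)$. Convexity of $t^{-1/2}$ gives
$$\mathbb E[1/\sigma]\le V^{-1/2}\,\mathbb E(x_1^2+x_2^2)^{-1/2}=\sqrt{\pi/(2V)} .$$
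Also $S-s_1\le2\sum_{i\le K/2}s_{2i}\le\sqrt{2KV}$. Hence $(S-s_1)\,\mathbb EW\le2A\sqrt{\pi K}$.

Together these bounds give
$$(S+qs_1)\,\mathbb EW\le2A\sqrt{\pi K}+12Aq(1+q).$$
Since $q^2=\sqrt K$, this proves (11). ∎

**Proof of Lemma A.6.** In case 1, let $u^\perp$ have rows $u_k-\mu_k\mu_k^Tu_k$. It is independent of the original view $v$, and hence of $v^1$. Writing
$$\langle u,v^1\rangle=\sum_k(\mu_k^Tu_k)(\mu_k^Tv_k^1)+\langle u^\perp,v^1\rangle$$
gives $\mathbb E|\langle u,v^1\rangle|\le K+\sqrt{Kd}\le2d\sqrt K$.

In case 2, the data processing inequality bounds the mutual information between the augmented views by
$$\mathcal I=-\tfrac12\sum_k\log(1-\alpha_k^2)\le CK .$$
If the views were independent, we would have
$$\mathbb E\exp\big(|\langle u,v^1\rangle|/\sqrt d\big)\le2(1-1/d)^{-Kd/2}\le2e^K .$$
The Donsker–Varadhan inequality therefore gives
$$\mathbb E|\langle u,v^1\rangle|\le\sqrt d\,(\mathcal I+K+1)\le CK\sqrt d\le Cd\sqrt K,$$
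where the last step uses $d\ge K$. ∎
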